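# Robust Multicast Beamforming at a Bounded Channel-to-Error Ratio: A Fully Polynomial Scheme and Its Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study worst-case robust power minimization for multicast beamforming in a MIMO cognitive radio network. The usual argument for its NP-hardness sets the channel errors to zero. We ask how much hardness survives when the errors are a fixed fraction of the channels. Let $D$ bound the ratio of squared Frobenius channel norm to squared error radius at every secondary receiver, and let $0<\delta\le1$. Suppose that the problem stays feasible when the secondary error radii are enlarged by the factor $1+\delta$. We give a randomized algorithm that, with probability at least $3/4$, meets all the original constraints with no more power than the optimum of the enlarged problem. Up to a factor polynomial in $D$ and $\log(1/\delta)$, it solves $(3/\delta)^{D+1}$ second-order cone programs, whatever the numbers of antennas and users. For single-antenna secondary receivers, the exponent of $1/\delta$ drops to $D/2+2$, at the price of a factor depending only on $D$. Under the randomized strong exponential time hypothesis, the leading terms $D$ and $D/2$ are both optimal as $D\to\infty$.**

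***Index Terms*—Robust multicast beamforming, cognitive radio, imperfect channel state information, approximation scheme, successive convex approximation, fine-grained complexity.**

## I. Introduction

A secondary transmitter that multicasts in a licensed band must serve all of its receivers while limiting its interference to primary users, and it must do so from imperfect channel state information (CSI). Huang, Li, Ma and Zhang [1], building on [2], reduced the worst-case design to a problem with explicit norm constraints. They proposed two semidefinite programming (SDP) relaxations, and showed that one is tight for networks with two users in total, or with three users and at least three transmit antennas. For larger networks they point to NP-hardness, noting that the proof in [3] concerns zero error radii.

This leaves a question. *Is the problem still hard when the errors are really present?* A robust constraint asks the useful signal to exceed a term proportional to the norm of the beamformer. That term adds convex curvature in every direction, whereas the channel contributes concave curvature of limited total size. The ratio of the two is
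$$
\max_m\ \|H_m\|^2/\epsilon_m^2 ,
$$
where $H_m$ is the channel estimate of secondary receiver $m$, $\|\cdot\|$ is the Frobenius norm, and $\epsilon_m$ is the error radius. We call it the *channel-to-error ratio* and write $D$ for an upper bound on it.

Let us review what is known. With perfect CSI and $M$ receivers, the SDP relaxation can lose a factor of order $M$ [4]. For a max-min-fair design with $N$ antennas and $K$ uncertain primary channels, Wu, Yue, So and Ma [5] proved an approximation ratio of $\Omega(1/(MN\log K))$. Branch-and-bound reaches any accuracy under perfect CSI, with an iteration bound exponential in $M$ [6]. General results on quadratic programming require a fixed number of quadratic constraints [7], or linear constraints and a fixed number of negative eigenvalues [8]. Successive convex approximation (SCA) works well in practice [9], [10], but its guarantees are local.

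The closest earlier result known to us is due to Karnin, Liberty, Lovett, Schwartz and Weinstein [11]. They solve the furthest hyperplane problem, a real analogue of multicasting without interference constraints, in time $M^{O(1/\theta^2)}$, where $\theta$ is the optimal margin. They also prove a nearly matching conditional lower bound. Their algorithm guesses one sign per constraint. In our problem each sign becomes a continuous phase, or a receive beamformer.

In this paper we show that, for fixed $D$, the robust problem has a fully polynomial randomized scheme in which the approximation is measured in the secondary error radii. The number of convex programs solved depends only on $D$ and the accuracy $\delta$. The exponent of $1/\delta$ is $D+O(1)$ in general and $D/2+O(1)$ for single-antenna secondary receivers. We then prove that both leading terms are asymptotically optimal under the randomized strong exponential time hypothesis (SETH).

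The algorithm is SCA with a damped step and a Gaussian perturbation, whose covariance is built from the dual variables of the last subproblem. Cooling the noise is an idea from annealing [12]. Bounding the success probability of a short random walk by its distance to a hidden solution follows Schöning [13], and our potential has the form of the backward heat kernel in Huisken's monotonicity formula [14]. The lower bound encodes assignments on spheres and cuts off forbidden combinations, as Knauer, König and Werner [15] did on circles for norm maximization.

Section II states the problem. Section III presents the algorithms, Section IV gives the lower bound, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

The transmitter has $N$ antennas and uses a beamformer $w\in\mathbb C^N$. Secondary receiver $m=1,\dots,M$ has channel estimate $H_m\in\mathbb C^{N\times N_m}$, error radius $\epsilon_m>0$, noise variance $\sigma_m^2>0$ and SNR target $\tau_m>0$. Primary user $k=1,\dots,K$ has channel estimate $G_k\in\mathbb C^{N\times N_k'}$, error radius $\epsilon_k'\ge0$ and interference limit $\eta_k>0$. All norms are Euclidean or Frobenius. The design minimizes $\|w\|^2$ subject to
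$$
\min_{\|\Delta\|\le\epsilon_m}\|(H_m+\Delta)^Hw\|^2\ge\sigma_m^2\tau_m,\qquad
\max_{\|\Delta\|\le\epsilon_k'}\|(G_k+\Delta)^Hw\|^2\le\eta_k
$$
for all $m$ and $k$. Put $A_m=H_m/\epsilon_m$ and $\alpha_m=\sigma_m\sqrt{\tau_m}/\epsilon_m$. By [1, Lemma 3.1 and (4)], the design is equivalent to
$$
\begin{aligned}
\min_w\quad&\|w\|^2&&\text{(1a)}\\
\text{s.t.}\quad&\|A_m^Hw\|\ge\alpha_m+\|w\|,\quad m=1,\dots,M,&&\text{(1b)}\\
&\|G_k^Hw\|+\epsilon_k'\|w\|\le\sqrt{\eta_k},\quad k=1,\dots,K.&&\text{(1c)}
\end{aligned}
$$
Throughout, $\|A_m\|^2\le D$ for every $m$. We take $D>1$, since otherwise (1b) cannot hold.

Let $v(\delta)$ be the optimal power when every $\epsilon_m$ is replaced by $(1+\delta)\epsilon_m$. Equivalently, the right side of (1b) becomes $\alpha_m+(1+\delta)\|w\|$. We set $v(\delta)=\infty$ if that problem is infeasible.

*Definition 2.1:* For $0<\delta\le1$, a *$\delta$-solution* is a vector $w$ that is feasible for (1) and satisfies $\|w\|^2\le v(\delta)$.

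A $\delta$-solution therefore violates no SNR or interference constraint, and its power lies between $v(0)$ and $v(\delta)$.

Bounding $D$ does not make the relaxations of [1] accurate. Take $N=2$, $K=0$, $N_m=1$ and $\epsilon_m=D^{-1/2}$. Let the channels be unit vectors forming a $D^{-1/2}$-net of the unit sphere. Every $w$ then has a channel with $|H_m^Hw|\le\epsilon_m\|w\|$, so (1) is infeasible. The parameterized relaxation [1, (12)] asks for $W\succeq0$ with $\operatorname{tr}W=t^2$ and $H_m^HWH_m\ge(\sigma_m\sqrt{\tau_m}+\epsilon_mt)^2$. For large $t$, the matrix $W=t^2I/2$ satisfies it even after the radii are multiplied by any factor below $\sqrt{D/2}$. The other relaxation is looser still [1, Proposition 3.2].

We measure the cost of our algorithms by the number of second-order cone programs (SOCPs) solved. Each has polynomial size and is solved only to a stated tolerance. The remaining work per SOCP is a polynomial number of arithmetic operations and Gaussian samples, which we treat as exact.

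## III. Approximation Schemes for the Robust Beamforming Problem

We identify $\mathbb C^N$ with $\mathbb R^{2N}$. A real quadratic form $Q$ is identified with its symmetric matrix, so that $Q(d)=d^TQd$. In this convention the form $d\mapsto\|A^Hd\|^2$ has trace $2\|A\|^2$.

### A. A finite set of power budgets

As in [1], we search over the norm $t$ of the beamformer. Define the compact convex set
$$
\mathcal C_t=\{w:\ \|w\|\le t,\ w\text{ satisfies (1c)}\}.
$$
Let $\bar\alpha=\max_m\alpha_m$, and let $\mathcal T$ consist of the numbers
$$
t_j=\frac{\bar\alpha}{\sqrt D}\Big(1+\frac{\delta}{2\sqrt D}\Big)^j,\qquad j=0,1,\dots,
$$
up to and including the first one that is at least $2\bar\alpha/\delta$. Then $|\mathcal T|=O(\sqrt D\,\delta^{-1}\ln(2D/\delta))$.

*Lemma 3.1:* If $v(\delta)<\infty$, there are $t\in\mathcal T$ and $x\in\mathcal C_t$ such that
$$
\|x\|=t\le\sqrt{v(\delta)},\qquad \|A_m^Hx\|\ge\alpha_m+(1+\delta/2)t\quad\forall m. \tag{2}
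$$

*Proof:* Let $w^\star$ attain $v(\delta)$ and put $t^\star=\|w^\star\|$. Since $\alpha_m\le\|A_m^Hw^\star\|\le\sqrt D\,t^\star$, we have $t^\star\ge t_0$. Let $t$ be the largest element of $\mathcal T$ not exceeding $t^\star$, and let $x=(t/t^\star)w^\star\in\mathcal C_t$. Then
$$
\|A_m^Hx\|\ge(t/t^\star)\alpha_m+(1+\delta)t,
$$
so it suffices to show $\alpha_m(1-t/t^\star)\le\delta t/2$. If $t$ is the last element of $\mathcal T$, this follows from $t\ge2\bar\alpha/\delta$. Otherwise $t^\star-t\le\delta t/(2\sqrt D)$, and it follows from $\alpha_m/t^\star\le\sqrt D$. ∎

The vector $x$ is unknown to the algorithm and appears only in the analysis.

### B. A convex subproblem and its dual information

Fix $t$ and a point $z\in\mathbb C^N$. A *model at $z$* consists of functions $f_m$ and positive semidefinite forms $Q_m$, $m=1,\dots,M$, with two properties: $f_m(w)-\|w\|^2$ is convex, and $f_m(w)\le0$ implies the $m$th constraint of (1b). We call the model *accurate at $x$* if
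$$
f_m(x)\le Q_m(x-z)-\delta t^2\quad\forall m. \tag{3}
$$
The usual SCA linearization gives the model
$$
\begin{aligned}
f_m(w)&=(\alpha_m+\|w\|)^2-2\Re(z^HA_mA_m^Hw)+\|A_m^Hz\|^2,\\
Q_m(d)&=\|A_m^Hd\|^2 .
\end{aligned} \tag{4}
$$
Indeed, $f_m(w)-\|w\|^2$ is convex, and
$$
f_m(w)=(\alpha_m+\|w\|)^2-\|A_m^Hw\|^2+Q_m(w-z).
$$
By (2), $\|A_m^Hx\|^2\ge(\alpha_m+t)^2+\delta t^2$. Hence (4) is accurate at $x$ for *every* $z$. Moreover, $\operatorname{tr}Q_m\le2D$.

Given a model, consider the subproblem
$$
\min_{w\in\mathcal C_t}\ \max_m f_m(w). \tag{5}
$$
For the models in this paper, (5) is a strictly feasible SOCP. A primal-dual method returns $w^+\in\mathcal C_t$ and a probability vector $y$ such that
$$
\max_mf_m(w^+)-\min_{w\in\mathcal C_t}\sum_my_mf_m(w)\le(\delta t/10)^2. \tag{6}
$$
We say that the subproblem *succeeds* if $\max_mf_m(w^+)\le0$. In that case $w^+$ is feasible for (1) and has norm at most $t$. A failure is also informative.

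*Lemma 3.2:* Suppose that the model is accurate at $x\in\mathcal C_t$ and that the subproblem does not succeed. Then $Q=\sum_my_mQ_m$ satisfies
$$
\|x-w^+\|^2+\delta t^2/2\le Q(x-z). \tag{7}
$$

*Proof:* See Appendix A. ∎

Thus either $w^+$ is much closer to $x$ than $z$ is, or $x-z$ has substantial energy under a known form of small trace. A step toward $w^+$ exploits the first case, and noise with covariance proportional to $Q$ exploits the second. We do not need to know which case holds.

### C. An annealed randomization procedure

We state the procedure abstractly, because it will be used three times. Let $Z$ be a closed convex subset of a real Euclidean space. Let $x,z_0\in Z$ satisfy $\|x-z_0\|\le r$, and let $p\ge1/2$ and $\mu>0$. Suppose that an oracle, given $z\in Z$, either halts or returns a point $z^+$ and a form $Q\succeq0$ with
$$
\operatorname{tr}Q\le2p,\qquad \|x-z^+\|^2+\mu\le Q(x-z). \tag{8}
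$$
Set
$$
\begin{gathered}
\Lambda=1+\frac{r^2}{\mu},\qquad \ell=1+\ln\Lambda,\qquad \lambda=\frac1{8p^2\ell},\qquad \gamma=\lambda(1-2\lambda p),\\
p'=\frac{p}{1-2\lambda p},\qquad T_i=\frac{r^2+\mu}{p'}(1-\gamma)^i,\qquad n_*=\Big\lceil\frac{\ln(2\Lambda\ln(8\Lambda))}{\gamma}\Big\rceil .
\end{gathered}
$$
A *run* calls the oracle at $z_0,\dots,z_{n_*-1}$, unless it halts earlier. If the answer at $z_i$ is $(z_i^+,Q^{(i)})$, the next point is
$$
z_{i+1}=\Pi_Z\big((1-\gamma)z_i+\gamma z_i^++\xi_i\big),\qquad
\xi_i\sim\mathcal N\big(0,\tfrac12\lambda T_{i+1}Q^{(i)}\big), \tag{9}
$$
where $\Pi_Z$ is the projection onto $Z$ and fresh randomness is used at each step.

*Lemma 3.3:* A run makes $O(p^2\ell^2)$ calls, and the oracle halts during the run with probability at least $\Lambda^{-p}/4$.

*Proof:* See Appendix B. ∎

The dimension of the space does not enter. Up to a constant, the bound is the probability of hitting a ball of radius $\sqrt\mu$ inside a ball of radius $\sqrt{r^2+\mu}$ in dimension $2p$.

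---

**Algorithm 1** Annealed SCA for problem (1)

**Input:** the data of (1), $D$, $\delta$.

1. For each $t\in\mathcal T$, perform $\lceil8(3/\delta)^D\rceil$ independent runs with $Z=\mathbb C^N$, $z_0=0$, $r=t$, $\mu=\delta t^2/2$ and $p=D$.
2. At each point $z_i$ of a run, solve (5) with model (4) to the accuracy (6). If it succeeds, record $w^+$ and end the run.
3. Otherwise set $z_{i+1}=(1-\gamma)z_i+\gamma w^++\xi_i$, where $\xi_i\sim\mathcal N_{\mathbb C}\big(0,\lambda T_{i+1}\sum_my_mA_mA_m^H\big)$.

**Output:** a recorded vector of least norm, if there is one.

---

*Theorem 3.4:* Let the channel-to-error ratio be at most $D$, and let $0<\delta\le1$. Algorithm 1 solves
$$
O\big((3/\delta)^{D+1}D^{5/2}\ln^3(2D/\delta)\big)
$$
SOCPs, with an absolute implied constant. Any vector it outputs is feasible for (1). If $v(\delta)<\infty$, it outputs a $\delta$-solution with probability at least $3/4$.

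*Proof:* Only feasible vectors are recorded. The count is the product of $|\mathcal T|$, the number of runs, and the length of a run.

Now take $t$ and $x$ from Lemma 3.1. Regard the subproblem as an oracle that halts when it succeeds. By Lemma 3.2 it satisfies (8), with $\Lambda=1+2/\delta\le3/\delta$, and step 3 is (9) in complex notation. By Lemma 3.3, each run at this $t$ succeeds with probability at least $(\delta/3)^D/4$. All of them fail with probability at most $e^{-2}<1/4$. A success records a feasible vector of norm at most $t\le\sqrt{v(\delta)}$. ∎

We used only that (1c) defines a closed convex set containing the origin. The theorem therefore also covers, for example, additional per-antenna power limits.

### D. Single-antenna secondary receivers

Suppose that $N_m=1$ for all $m$, and write $a_m$ for the vector $A_m$. Model (4) pays for an error in both real coordinates of $a_m^Hw$. Close to $x$, only the coordinate that changes the phase matters. Choose $u_m\in\mathbb C$ with $|u_m|=1$ and $u_ma_m^Hz\ge0$, and put
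$$
\begin{aligned}
f_m(w)&=\|w\|^2+t^2+2t\alpha_m-2t\,\Re(u_ma_m^Hw),\\
Q_m(d)&=(1+1/D)\big(\Im(u_ma_m^Hd)\big)^2 .
\end{aligned} \tag{10}
$$
This is a model, because $\|w\|^2+t^2\ge2t\|w\|$. Its forms have trace at most $D+1$ rather than $2D$. It is guaranteed to be accurate only when $z$ is near $x$, but such a point can be found at a cost that does not depend on $\delta$.

*Theorem 3.5:* If $N_m=1$ for all $m$, the conclusions of Theorem 3.4 hold for an algorithm that solves
$$
(2D)^{O(D)}\,\delta^{-D/2-2}
$$
SOCPs. The primary users may have any number of antennas.

*Proof:* See Appendix C. ∎

### E. Two consequences

First, a $\delta$-solution is nearly optimal in power when the problem is well conditioned. Let $w^\star$ be optimal for (1), and let $\chi=\max_m\|w^\star\|/\alpha_m$. If $\delta\chi<1$, then $cw^\star$ with $c=1/(1-\delta\chi)$ satisfies the enlarged SNR constraints, because $c(\alpha_m-\delta\|w^\star\|)\ge\alpha_m$. If $cw^\star$ also satisfies (1c), as it does when $K=0$, then every $\delta$-solution has power at most $v(0)/(1-\delta\chi)^2$.

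Second, the scheme applies to the perfect-CSI max-min problem of [3].

*Corollary 3.6:* Let $\theta^\star=\max_{\|w\|=1}\min_m\|H_m^Hw\|>0$, let $R=\max_m\|H_m\|^2/(\theta^\star)^2$, and let $0<\delta\le1$. With probability at least $3/4$, a unit vector with $\min_m\|H_m^Hw\|\ge\theta^\star/(1+\delta)^2$ can be found within
$$
(3/\delta)^{(1+\delta)^4R+2}\operatorname{poly}(R,\ln(2/\delta))
$$
SOCPs, without knowledge of $R$.

*Proof:* For $j=1,2,\dots$, run Algorithm 1 with $K=0$, $\sigma_m=\tau_m=1$, $D=(1+\delta)^{2j}$ and all radii equal to $\theta_j=(1+\delta)^{-j}\max_m\|H_m\|$. Stop at the first output and normalize it. An output at step $j$ has value greater than $\theta_j$.

At the first $j$ with $(1+\delta)\theta_j<\theta^\star$, a large multiple of an optimal vector shows that $v(\delta)<\infty$. So with probability at least $3/4$ we stop by that step. Up to that step, $\theta_j\ge\theta^\star/(1+\delta)^2$, $D\le(1+\delta)^4R$ and $j=O(\delta^{-1}\ln(2R))$. ∎

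## IV. Optimality of the Exponents

We use the randomized form of SETH (cf. [16]): for every $\kappa>0$ there is a width $\omega$ such that no bounded-error randomized algorithm decides $\omega$-SAT on $n$ variables in time $O(2^{(1-\kappa)n})$.

The *gap problem* is to distinguish instances with $v(\delta)<\infty$ from instances with $v(0)=\infty$, given rational data and $\delta$. The algorithms of Section III solve it, because they never output an infeasible vector.

*Theorem 4.1:* Assume randomized SETH. Fix an integer $B\ge1$ and reals $C\ge1$ and $0<\kappa<1$. For every sufficiently large $D$, no bounded-error randomized algorithm solves the gap problem in time
$$
O\Big(L^C\,\delta^{-(1-\kappa)\left(1-\frac1{2B}\right)D}\Big)
$$
on all instances with channel-to-error ratio at most $D$ and all $N_m\le B$. Here $L$ is the input length, and the implied constant may depend on $D$. This holds even if every primary user has one antenna and a positive error radius.

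*Proof:* See Appendix D. ∎

Taking $B=1$ shows that the leading term $D/2$ of Theorem 3.5 is optimal. Taking $B$ large shows the same for the leading term $D$ of Theorem 3.4. In both cases the comparison is between algorithms whose dependence on the input length is a polynomial of degree independent of $D$.

The reduction also explains the factor of two. A receiver with $B$ antennas can confine $B$ complex coordinates of $w$ to a sphere. That sphere has $2B-1$ real degrees of freedom, and each can be resolved into about $\delta^{-1/2}$ values.

## V. Conclusion

We have shown that a bounded channel-to-error ratio makes robust multicast beamforming approximable in fully polynomial time, for any number of antennas and users, provided that an arbitrarily small slack in the secondary error radii is allowed. Under randomized SETH, the exponent of $1/\delta$ is $(1+o(1))D$ in general and $(1+o(1))D/2$ for single-antenna secondary receivers.

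These are worst-case complexity results, and we report no simulations. The bounds are of interest when $D$ is small compared with the numbers of antennas and users. They give no practical guarantee for very accurate CSI. We have not addressed exact solution ($\delta=0$). For a fixed number $B\ge2$ of receive antennas, the best coefficient of $D$ lies between $1-1/(2B)$ and $1$ under the same hypothesis, and determining it is a topic for future work.

## Appendix

### A. Proof of Lemma 3.2

Let $\zeta=(\delta t/10)^2$ and $F=\sum_my_mf_m$, and let $\hat w$ minimize $F$ over $\mathcal C_t$. Since $F(w)-\|w\|^2$ is convex,
$$
F(w)\ge F(\hat w)+\|w-\hat w\|^2\qquad\forall w\in\mathcal C_t. \tag{11}
$$
By (6), $F(w^+)\le F(\hat w)+\zeta$, so (11) gives $\|w^+-\hat w\|\le\delta t/10$. Because the subproblem does not succeed, (6) also gives $F(\hat w)>-\zeta$. Applying (11) at $x$ and using (3),
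$$
\|x-\hat w\|^2\le Q(x-z)-\delta t^2+\zeta .
$$
The points $x$, $w^+$ and $\hat w$ all have norm at most $t$. Therefore
$$
\|x-w^+\|^2-\|x-\hat w\|^2\le4t\|w^+-\hat w\|\le0.4\,\delta t^2 .
$$
Adding the last two inequalities and using $\zeta\le0.01\,\delta t^2$ proves (7). ∎

### B. Proof of Lemma 3.3

The parameters satisfy
$$
2\lambda p\le\tfrac12,\qquad \tfrac\lambda2\le\gamma\le\lambda\le2\lambda p,\qquad \gamma p'=\lambda p,\qquad 0\le p'-p\le\tfrac1{2\ell}.
$$
In particular $n_*=O(p^2\ell^2)$.

*Step 1: a deterministic inequality.* Suppose that the oracle returns $(z^+,Q)$ at $z$. Write
$$
d=x-z,\qquad d^+=x-z^+,\qquad q=d^TQd,\qquad u=(1-\gamma)d+\gamma d^+ .
$$
We claim that
$$
u^T(I+\lambda Q)^{-1}u\le(1-\gamma)\|d\|^2-\gamma\mu. \tag{12}
$$
For $S\succeq0$ and any vector $g$,
$$
u^T(I+S)^{-1}u\le\|u-Sg\|^2+g^TSg .
$$
Indeed, the right side is convex in $g$ and is minimized, with equality, at $g=(I+S)^{-1}u$. Take $S=\lambda Q$ and $g=(1-\gamma)d$, so that
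$$
u-Sg=(1-\gamma)(d-\lambda Qd)+\gamma d^+ .
$$
The trace bound in (8) gives $Q\preceq2pI$, hence $\|Qd\|^2\le2pq$. By convexity of the squared norm and the second part of (8),
$$
\begin{aligned}
u^T(I+\lambda Q)^{-1}u
&\le(1-\gamma)\big(\|d\|^2-2\lambda q+2\lambda^2pq\big)+\gamma(q-\mu)+(1-\gamma)^2\lambda q\\
&=(1-\gamma)\|d\|^2-\gamma\mu+q\big[\gamma-\lambda(1-\gamma)(1+\gamma-2\lambda p)\big].
\end{aligned}
$$
Now
$$
(1-\gamma)(1+\gamma-2\lambda p)=1-2\lambda p+\gamma(2\lambda p-\gamma)\ge1-2\lambda p .
$$
Since $\gamma=\lambda(1-2\lambda p)$, the bracket is nonpositive. This proves (12).

*Step 2: a submartingale.* For $\xi\sim\mathcal N(0,TS/2)$ with $S\succeq0$, a Gaussian integral in an eigenbasis of $S$ gives
$$
\mathbb E\,e^{-\|u-\xi\|^2/T}=\det(I+S)^{-1/2}\exp\big(-u^T(I+S)^{-1}u/T\big). \tag{13}
$$
Define
$$
\Phi_i=\exp\Big(-\frac{\|x-z_i\|^2+\mu}{T_i}\Big),\qquad s_i=\frac{\mu}{p'T_i},\qquad Y_i=(e\,s_i)^{p'}\Phi_i .
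$$
Condition on a history in which the oracle has not halted at $z_0,\dots,z_i$. Since $x\in Z$, the projection in (9) does not increase the distance to $x$. Thus $\|x-z_{i+1}\|\le\|u-\xi_i\|$.

Apply (13) with $T=T_{i+1}$ and $S=\lambda Q^{(i)}$. Using $\det(I+S)^{-1/2}\ge e^{-\operatorname{tr}S/2}\ge e^{-\lambda p}$ and (12), the conditional expectation satisfies
$$
\mathbb E\,\Phi_{i+1}\ge e^{-\lambda p}\exp\Big(-\frac{(1-\gamma)(\|x-z_i\|^2+\mu)}{T_{i+1}}\Big)=e^{-\lambda p}\Phi_i .
$$
Also $(s_{i+1}/s_i)^{p'}=(1-\gamma)^{-p'}\ge e^{\gamma p'}=e^{\lambda p}$. Hence the conditional expectation of $Y_{i+1}$ is at least $Y_i$.

Let $i^*$ be the index at which the oracle halts, with $i^*=n_*$ if it does not halt during the run. The process stopped at $i^*$ is a submartingale, so $\mathbb E\,Y_{i^*}\ge Y_0$.

*Step 3: the endpoints.* We have $s_0=1/\Lambda$ and $\Phi_0\ge e^{-p'}$, so $Y_0\ge\Lambda^{-p'}$. For every $i$ we have $\Phi_i\le e^{-p's_i}$, so
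$$
Y_i\le(s_ie^{1-s_i})^{p'}\le1 .
$$
The choice of $n_*$ gives $s_{n_*}\ge e^{\gamma n_*}/\Lambda\ge2\ln(8\Lambda)$. Since $se^{1-s}\le2e^{-s/2}$ for $s\ge0$, and $p'\ge1/2$, it follows that
$$
Y_{n_*}\le(4\Lambda)^{-p'}\le\Lambda^{-p'}/2 .
$$
Consequently
$$
\Lambda^{-p'}\le\mathbb E\,Y_{i^*}\le\Pr(i^*<n_*)+\Lambda^{-p'}/2 .
$$
Finally $\Lambda^{p'-p}\le e^{1/2}<2$, and therefore $\Pr(i^*<n_*)\ge\Lambda^{-p}/4$. ∎

### C. Proof of Theorem 3.5

For each $t\in\mathcal T$, put $\varrho=t/(2D)$ and carry out the two stages below. The vector $w^+$ of every successful subproblem is recorded, and a recorded vector of least norm is output. We analyze the value of $t$, and the vector $x$, given by Lemma 3.1.

*Stage 1: locating $x$ coarsely.* Perform $\lceil12(1+4D^2)^{2D}\rceil$ runs using model (4), with $Z=\mathbb C^N$, $z_0=0$, $r=t$, $\mu=\varrho^2$ and $p=2D$. In (9), use the form $2Q$ in place of $Q$. Keep every point $w^+$ produced, and call these points *centers*.

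For the analysis, declare that the oracle halts if the subproblem succeeds or if $\|x-w^+\|\le\varrho$. The algorithm cannot detect the second event, but an actual run agrees with the analyzed run until the halting time.

If the oracle does not halt, (7) gives $Q(x-z)\ge\|x-w^+\|^2>\varrho^2$. Hence
$$
\|x-w^+\|^2+\varrho^2\le2Q(x-z).
$$
So (8) holds for $2Q$, with $\Lambda=1+4D^2$. By Lemma 3.3, except with probability $e^{-3}$, Stage 1 either has a success or produces a center within distance $\varrho$ of $x$.

*Stage 2: refining.* For each center, perform $\lceil12(2/\delta)^{(D+1)/2}\rceil$ runs using model (10). Let $z_0$ be the center and $Z$ the closed ball of radius $\varrho$ about it. Take $r=\varrho$, $\mu=\delta t^2/2$ and $p=(D+1)/2$.

Suppose that $x\in Z$. We show that (10) is accurate at $x$ for every $z\in Z$. Put $d=x-z$ and $c=u_ma_m^Hx=|c|e^{\mathrm i\varphi}$. By (2), $|c|\ge t$, while
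$$
|c-u_ma_m^Hz|\le\sqrt D\,\|d\|\le t/\sqrt D<t .
$$
Since $u_ma_m^Hz$ is a nonnegative real number, we obtain
$$
\cos\varphi>0,\qquad \Im c=\Im(u_ma_m^Hd),\qquad \sin^2\varphi\le1/D .
$$
Using $\|x\|=t$ and (2),
$$
\begin{aligned}
f_m(x)&=2t(\alpha_m+t-|c|)+2t(|c|-\Re c)\\
&\le-\delta t^2+\frac{2t\,(\Im c)^2}{|c|(1+\cos\varphi)}\\
&\le-\delta t^2+(1+\sin^2\varphi)(\Im c)^2\ \le\ Q_m(d)-\delta t^2 .
\end{aligned}
$$
The last line uses $|c|\ge t$ and the inequality $2/(1+s)\le2-s^2$ for $0\le s\le1$.

Lemmas 3.2 and 3.3 now apply, with $\Lambda=1+1/(2D^2\delta)\le2/\delta$. Some run from this center therefore succeeds, except with probability $e^{-3}$. The total failure probability is at most $2e^{-3}<1/4$.

There are $(2D)^{O(D)}$ centers for each $t$. Multiplying by $|\mathcal T|$, the number of runs and their length gives
$$
(2D)^{O(D)}\delta^{-(D+3)/2}\ln^3(2/\delta)\le(2D)^{O(D)}\delta^{-D/2-2}
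$$
SOCPs. ∎

### D. Proof of Theorem 4.1

Let $\omega$ be the width supplied by SETH for $\kappa/2$. Given a large $D$, let $\nu\ge2$ be the largest integer with $B\nu^4/(\nu-1)^2\le D$, and put $J=\nu^2-1$. Then $D/(BJ)\to1$ as $D\to\infty$. Implied constants below may depend on $B$, $\omega$, $C$ and $D$.

*Encoding.* Take an $\omega$-SAT formula on $n$ variables. Put
$$
b=\Big\lceil\frac{n}{J(2B-1)}\Big\rceil,\qquad q=2^b,\qquad h=\frac1{2Bq},\qquad
\beta=\frac{h^2}{64\omega},\qquad \delta=\frac{h^2}{64(2\omega\nu+\nu^2)} .
$$
After adding dummy variables, split the variables into $J$ groups of size $(2B-1)b$. An assignment to one group is a string $u\in\{0,\dots,q-1\}^{2B-1}$.

Encode $u$ by the unit vector $e(u)\in\mathbb C^B=\mathbb R^{2B}$ whose first $2B-1$ real coordinates are $hu_1,\dots,hu_{2B-1}$ and whose last is positive. For any $p\in\mathbb C^B$, define $\operatorname{dec}(p)$ by rounding the first $2B-1$ real coordinates of $p/h$ to the nearest elements of $\{0,\dots,q-1\}$, with ties rounded down. Then
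$$
\operatorname{dec}(p)\ne u\quad\Longrightarrow\quad\|p-e(u)\|\ge h/2. \tag{14}
$$
Let $\mathcal P$ be the set of points in the unit ball of $\mathbb R^{2B}$ whose coordinates are multiples of $\beta/(2B)$. Rounding toward zero shows that every unit vector is within distance $\beta$ of $\mathcal P$. Also $|\mathcal P|=O(q^{4B})$.

*The network.* Write $w=(w_0,w_1,\dots,w_J)$, with $w_0\in\mathbb C$ and $w_j\in\mathbb C^B$ for $j\ge1$. There are $\nu^2$ blocks.

Secondary receiver $j=0,\dots,J$ observes block $j$, that is, $H_j^Hw=w_j$. Its parameters are
$$
\epsilon_j=\epsilon=\frac{\nu-1}{\nu^2},\qquad \sigma_j=1,\qquad \sqrt{\tau_j}=a=1-(1+\delta)\epsilon\nu>0 .
$$
The channel-to-error ratio is $B/\epsilon^2\le D$.

Consider a set $S\subseteq\{1,\dots,J\}$ with $1\le|S|\le\omega$ and a tuple $(p_j)_{j\in S}\in\mathcal P^S$. Call the tuple *forbidden* if the assignments $\operatorname{dec}(p_j)$ falsify a clause whose variables all lie in the groups of $S$. For each forbidden tuple, add a single-antenna primary user with error radius $1$ and constraint
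$$
\Big|\sum_{j\in S}(w_0+p_j^Hw_j)\Big|+\|w\|\le2|S|+\nu-\frac{h^2}{16}. \tag{15}
$$
All data are rational. There are $O(q^{4B\omega})$ primary users, and $n=O(\log q)$. Hence the input length and the construction time are both $O(q^{5B\omega})$.

*A satisfiable formula gives $v(\delta)<\infty$.* Let $(u^{(j)})$ be a satisfying assignment, and set $w_0=1$ and $w_j=e(u^{(j)})$. Then $\|w\|=\nu$ and
$$
\|w_j\|=1=a+(1+\delta)\epsilon\|w\|,
$$
so the enlarged SNR constraints hold.

In a forbidden tuple, some $j\in S$ has $\operatorname{dec}(p_j)\ne u^{(j)}$. For this $j$, (14) gives
$$
|1+p_j^Hw_j|^2\le2+2\Re(p_j^Hw_j)\le4-\|p_j-w_j\|^2\le4-h^2/4 ,
$$
and so $|1+p_j^Hw_j|\le2-h^2/16$. Every other term of the sum in (15) has modulus at most $2$. Thus (15) holds.

*If $v(0)<\infty$, the formula is satisfiable.* Let $w$ be feasible. After a common phase rotation we may assume $w_0\ge0$. Put $s=\min_{0\le j\le J}\|w_j\|$. Then $\|w\|\ge\nu s$, and the SNR constraints give $s\ge a+(1-1/\nu)s$. Therefore
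$$
s\ge\nu a\ge1-\nu\delta,\qquad \|w\|\ge\nu-\nu^2\delta .
$$
For each $j\ge1$, choose $p_j\in\mathcal P$ within distance $\beta$ of $w_j/\|w_j\|$. Then
$$
\Re(w_0+p_j^Hw_j)\ge2-\beta-2\nu\delta .
$$
For any $S$ with $1\le|S|\le\omega$, the left side of (15) is thus at least
$$
2|S|+\nu-\omega\beta-(2\omega\nu+\nu^2)\delta=2|S|+\nu-\frac{h^2}{32}.
$$
This exceeds the right side of (15). Since $w$ is feasible, none of the tuples $(p_j)_{j\in S}$ is forbidden. The assignments $\operatorname{dec}(p_j)$ therefore satisfy every clause.

*Running time.* We have $1/\delta=O(q^2)$ and $q^{J(2B-1)}=O(2^n)$. An algorithm as in the theorem would decide the formula in time $O(q^E)$, where
$$
E=5B\omega C+(1-\kappa)(2B-1)D/B .
$$
As $D\to\infty$, the ratio $E/(J(2B-1))$ tends to $1-\kappa$. For every sufficiently large $D$, the time is therefore $O(2^{(1-\kappa/2)n})$, which contradicts the choice of $\omega$. ∎
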